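# Zero-sum Polymatrix Markov Games: Odd Cycles and the Complexity of Exact Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-sum polymatrix Markov games with switching control of Kalogiannis and Panageas (2023) combine two classes of games whose equilibria are governed by linear programs. We ask whether the combination is still linear. It is not: in a game with three players, three actions and five states, every Nash equilibrium for horizon $H$ uses a probability with $2^{\Omega(H)}$ bits. We determine exactly which graphs and controllers cause this. Fix a graph and a set of controllers. If at most one controller lies in a non-bipartite component, an exact Markov equilibrium of the finite-horizon game can be computed in polynomial time. Otherwise, estimating the payoffs of an exact equilibrium within $1/10$ is polynomial-time Turing equivalent to PosSLP, even if history-dependent equilibria are allowed. The dichotomy extends to graphs that change with the state. For discounted games with two controllers on a connected graph, rational stationary equilibria always exist if the graph is bipartite, and computing a stationary equilibrium is FIXP-complete if it is not.

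## 1 Introduction

Many tractable classes of games owe their tractability to a linear structure. Zero-sum polymatrix games are solved by one linear program (Cai et al., 2016). Two-player zero-sum Markov games may have irrational values, but they have rational solutions under *switching control*, where one player steers the transition at each state (Filar, 1981).

Kalogiannis and Panageas (2023) merged these two models. They showed that Markov coarse correlated equilibria of the merged model collapse to Nash equilibria (NE), so that approximate NE can be found efficiently. Their proof replaces the linear program of Cai et al. by a nonlinear one. Since neither parent class needs nonlinearity, we ask:

> *Is the nonlinearity of zero-sum polymatrix Markov games with switching control real, and if so, which networks produce it?* $\quad(\star)$

**Our results.** The nonlinearity is real, and it comes from odd cycles. Suppose that all states share one graph, and call a controller *odd* if her connected component is not bipartite. In finite-horizon games:

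- With at most one odd controller, an exact Markov NE can be computed in polynomial time (Theorem 3.3).
- With two odd controllers, every NE may need exponentially many bits, and estimating equilibrium payoffs within $1/10$ is PosSLP-hard. This holds on every such graph, with three actions per player, and for history-dependent equilibria too (Theorem 3.4).
- On any graphs, an exact Markov NE, represented by arithmetic circuits, can be computed in polynomial time with a PosSLP oracle (Theorem 3.5).

Corollary 3.6 gives the full classification when the graph changes with the state. For discounted games with two controllers on a connected graph, odd cycles separate rational stationary equilibria from FIXP-completeness (Theorems 3.7 and 3.8).

**Technical overview.** In backward induction, the future enters a stage game only as a bonus on the controller's actions. A player's mixed action is determined by the indifference of her neighbors. The bonus therefore enters the mixed actions only of those players whom the controller reaches by a walk of *odd* length.

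In a bipartite graph the controller is not among them. Her mixed action can be taken from a fixed finite set, and values are updated piecewise linearly. An odd cycle returns the bonus to the controller. Her mixed action then varies with her own continuation values, and it multiplies everyone else's. We use this to build a state that computes a $2\times2$ determinant.

### 1.1 Importance of exact equilibria

In a two-player zero-sum game, the payoff of any $\epsilon$-NE is within $\epsilon$ of the value. An approximate equilibrium therefore predicts who wins. In our hard instances, a designated player either earns more than $1/8$ in every NE or less than $-1/8$ in every NE, and deciding which is PosSLP-hard. So, unless PosSLP is tractable, no efficient algorithm predicts the outcome of equilibrium play, although approximate equilibria are easy to find.

Appendix B of the May 2023 version of Kalogiannis and Panageas states that backward induction finds an NE in polynomial time. That argument counts linear programs but does not bound the numbers passed between them. Example 1 shows that the statement fails for exact equilibria written in binary, and Theorems 3.3 and 3.5 give the forms in which it holds. Their results on collapse and approximate equilibria are unaffected.

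### 1.2 Related work

Park et al. (2023) extend collapse to additive transitions and prove that approximate stationary equilibria are PPAD-hard. Farina et al. (2026) prove PPAD-hardness of stationary coarse correlated equilibria in general-sum single-controller games. Both results concern approximate equilibria over an infinite horizon.

Rationality of stationary equilibria, known as the *ordered field property*, goes back to Parthasarathy and Raghavan (1981) and Filar (1981). The closest recent work is Hansen and Nie (2025), who establish it for two-player perfect-information games and refute it for three players. Theorem 3.7 contains their rationality result and the discounted case of Filar's. Its proof borrows their idea of confining the non-controller's value to an interval.

Etessami and Yannakakis (2010) introduced FIXP and used PosSLP to separate being near an equilibrium from being almost in equilibrium. The value-threshold problem for discounted concurrent games was recently shown to be PosSLP-complete (arXiv:2612.22698). The games in these works have three-way payoffs or jointly controlled transitions, both of which are excluded here. Theorem 3.5 rests on a phenomenon discovered by Tardos (1986): the arithmetic cost of a linear program can be bounded in terms of its constraint matrix alone.

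## 2 Preliminaries

**Notation.** The input length is $L$, with the horizon written in unary. A rational number is *short* if its bit length is at most a fixed polynomial in $L$. PosSLP asks whether a circuit over $\{+,-,\times\}$ with inputs $0,1$ computes a positive integer. It lies in the counting hierarchy (Allender et al., 2009) and is not known to lie in NP.

### 2.1 Markov games

A game has $n$ players with finite action sets $\mathcal A_j$, a set of $S$ states, an initial state and a horizon $H$. The rewards $r_{j,h}(s,a)\in[-1,1]$ and the transition probabilities $\mathbb P_h(s'\mid s,a)$ are rational. Each player maximizes her expected total reward.

A policy may depend on all past states and actions. It is *Markov* if it depends only on the step and the current state. An NE is a profile of independent policies from which no player can profitably deviate. All equilibria below are exact. Our finite-horizon algorithms return Markov NE, and our finite-horizon lower bounds apply to all NE.

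### 2.2 Our setting

We work under the two assumptions of Kalogiannis and Panageas.

**Assumption 1 (Zero-sum polymatrix rewards).** Each state $s$ has a graph $G_s$ on the players such that
$$r_{j,h}(s,a)=\sum_{i\sim j}r_{ji,h}(s,a_j,a_i),\qquad \sum_j r_{j,h}(s,a)=0.$$

**Assumption 2 (Switching control).** The transition at $s$ depends only on the action of one player, $\mathrm{ctrl}(s)$.

**Definition 2.1.** The *type* of a state $s$ is the pair $(G_s,\mathrm{ctrl}(s))$.

- A type $(G,k)$ is *odd* if $k$ lies on a closed walk of odd length in $G$.
- A type $(G,k)$ *feeds* a player $c\ne k$ if it is odd, or if $G$ has a walk of even length from $k$ to $c$.
- A set of types is *multiplicative* if some player controls an odd type in the set and is fed by another type in the set.

A game is multiplicative if the set of its types is.

**Remark.** When all states share one graph, a game is multiplicative exactly when at least two controllers lie in non-bipartite components. Games with a single controller, and games whose graphs are all bipartite, are never multiplicative.

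## 3 Main results

### 3.1 Warm-up: a state that computes a determinant

We assemble games from states called *nodes*, and assign to each node $s$ a value $V(s)\in\mathbb R^n$. The nodes are arranged acyclically above an absorbing *sink*, which has zero rewards and value $0$. Every player has three actions. Where we describe fewer, the rest are copies of a described action, and we identify copies.

There are three kinds of nodes.

- A *constant node* pays a fixed zero-sum vector $V(s)$ and moves to the sink.
- A *chance node* pays nothing and moves by a fixed lottery. Its value is the expected value of the next node.
- A *gate* of type $(G,d)$ is built on a walk $d=p_0,p_1,\dots,p_\ell$ in $G$, with $\ell$ odd.

A gate is *closed* if its walk is a shortest odd closed walk from $d$. By minimality, no player then occupies two positions of the same parity. So each player occupies at most two positions, and $d$ occupies exactly $0$ and $\ell$. A gate is *open* if its walk extends to a path $p_0,\dots,p_\ell,p_{\ell+1}$ of distinct players.

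**Reward functions.** Each player has an idle action $\emptyset$, and an action $i$ for each position $i\le\ell$ that she occupies. Put
$$Y_i=\mathbf 1[p_i\text{ plays }i]-\tfrac13 .$$
For $0\le i<\ell$, player $p_{i+1}$ pays $Y_iY_{i+1}$ to $p_i$. In an open gate, $p_{\ell+1}$ also pays $Y_\ell/2$ to $p_{\ell-1}$. Both are neighbors of $p_\ell$, so Assumption 1 holds. All rewards lie in $[-1,1]$.

**Transition probabilities.** Fix a rational $\delta>0$ with $108\,\delta(\ell+1)^2<1$ for all walks in use. Each action $a$ of $d$ triggers a lottery that moves to the sink with probability at least $1-3\delta$. Let $E_a\in\mathbb R^n$ be the expected value of the next node, and put
$$U=E_0-E_\emptyset,\qquad W=E_\ell-E_\emptyset,\qquad \bar E=E_\emptyset+\tfrac13(U+W),$$
with $W=0$ for an open gate. Writing $e_j$ for the unit vectors, we define
$$V(s)=\begin{cases}\bar E+W_d\,U-U_d\,W&\text{for a closed gate},\\ \bar E+\tfrac12U_d\,(e_{p_{\ell+1}}-e_{p_{\ell-1}})&\text{for an open gate}.\end{cases}\tag{1}$$
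Thus a closed gate gives player $j$ the determinant $W_dU_j-U_dW_j$ on top of $\bar E_j$.

**Lemma 3.1.** *Let the horizon be long enough for play to reach the sink. In every NE, after every positive-probability history ending at a node $s$, the expected remaining payoff vector is $V(s)$. If $s$ is a gate, its controller plays action $0$ with probability $\frac13+W_d$.*

**Proof.** After a positive-probability history, the continuation of an NE is an NE of the remaining game. We argue by induction from the sink. Constant and chance nodes are immediate, so let $s$ be a gate.

Let $y_i=\mathbb E[Y_i]$ at the given history, let $y_{-1}=y_{\ell+1}=0$, and put $g_i=y_{i+1}-y_{i-1}$. Then $g_i$ is the immediate advantage of action $i$ over $\emptyset$ for player $p_i$, and $\sum_i y_ig_i=0$.

*Every action is played.* Under any policies, the expected total reward from any node lies in $[-2,2]$, by induction and $1+3\delta\cdot2\le2$. So the expected payoff collected after a gate lies in $[-6\delta,6\delta]$. Hence no player can raise her immediate reward by more than $12\delta$. Summing the best immediate gains of the players on the walk gives
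$$\sum_j\Big[\max\big(\{0\}\cup\{g_i:p_i=j\}\big)-\tfrac13\sum_{i:\,p_i=j}g_i\Big]\le12\delta(\ell+1).$$
Each bracket is the maximum minus the mean of three numbers, one of which is $0$. It is therefore at least $|g_i|/3$ for each position $i$ of $j$. This gives $|g_i|\le36\delta(\ell+1)$ for all $i$.

Each $y_i$ is a signed sum of at most $(\ell+1)/2$ of the $g$'s, so $|y_i|\le18\delta(\ell+1)^2<1/6$. Every action, including $\emptyset$, thus has positive probability.

*The indifference equations.* A player is indifferent among the actions she plays. These lead only to positive-probability histories, where the induction hypothesis applies. Therefore
$$g_0=-U_d,\qquad g_\ell=-W_d,\qquad g_i=0\quad(0<i<\ell).$$
The unique solution is $y_i=-U_d$ for odd $i$ and $y_i=W_d$ for even $i$.

The payments $Y_iY_{i+1}$ give player $j$ the expected amount $\sum_{i:p_i=j}y_ig_i$. This is zero for $j\neq d$, and for $d$ it is $-W_dU_d+U_dW_d=0$. The expected continuation is $\bar E+y_0U+y_\ell W$. Adding the extra payment of an open gate yields (1). ∎

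From now on $c$ and $k$ are two controllers, and we display only the coordinates $(V_c,V_k)$ of a value. Given nodes of values $\pm v$ and $\pm v'$, any combination $\alpha v+\alpha'v'$ with $|\alpha|+|\alpha'|\le1$ is the expected value of a lottery that moves to the sink with probability $1-|\alpha|-|\alpha'|$. The lottery depends only on the coefficients. In particular, we can build a closed gate with
$$\bar E=0,\qquad U=3\delta v,\qquad W=3\delta v',\tag{2}$$
by taking $E_\emptyset=-\delta(v+v')$, $E_0=\delta(2v-v')$ and $E_\ell=\delta(2v'-v)$.

**Example 1.** Take a triangle containing $c$ and $k$, and let $\delta=1/3000$. The states are the sink and four states $C^\pm,K^\pm$. Their values at step $h$ will be $(\pm z_h,0)$ and $(0,\pm z_h)$.

At step $H$ the four states are constant nodes with $z_H=1$, paid for by the third player. At each earlier step they are closed gates of the form (2):

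- $K^\pm$ is controlled by $c$, with $W=3\delta(z_{h+1},0)$ and $U=\pm3\delta(0,z_{h+1})$.
- $C^\pm$ is controlled by $k$, with $W=3\delta(0,z_{h+1})$ and $U=\pm3\delta(z_{h+1},0)$.

Apply Lemma 3.1 with the pairs $(h,s)$ as nodes. It gives $z_h=10^{-6}z_{h+1}^2$. Starting from $K^+$ with $H\ge2$, in every NE player $c$ opens with action $0$ with probability
$$\tfrac13+10^{-3}z_2=\tfrac13+10^{\,3-3\cdot2^{H-1}}.$$
This number has $2^{\Omega(H)}$ bits.

### 3.2 Exact equilibria of non-multiplicative games in polynomial time

Fix a step and a state with controller $d$, and suppress both from the notation. For a bonus $b\in\mathbb R^{\mathcal A_d}$, consider the following variant of the program of Cai et al.:
$$\begin{aligned}\min\ \ &\textstyle\sum_jw_j-b\cdot x_d\\ \text{s.t.}\ \ &\textstyle w_j\ge\sum_{i\sim j}r_{ji}(a,x_i)+\mathbf 1[j=d]\,b(a)&&\forall j,\ \forall a\in\mathcal A_j,\\ &x_j\in\Delta(\mathcal A_j)&&\forall j.\end{aligned}\tag{$\mathrm P_b$}$$

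Let $u_j(x)$ be the stage payoff of $j$, including the bonus. The constraints imply $w_j\ge u_j(x)$. By Assumption 1, the objective equals $\sum_j(w_j-u_j(x))$. By Nash's theorem the optimum is therefore $0$, and the optimal solutions are exactly the stage equilibria $x$ with $w=u(x)$. The feasible set contains no line, so an optimal vertex exists.

Backward induction starts from $V_{\cdot,H+1}=0$. At $(h,s)$ it takes an optimal vertex for $b(a)=\mathbb P_h(s,a)V_{d,h+1}$ and sets
$$V_{d,h}(s)=w_d,\qquad V_{j,h}(s)=w_j+\sum_ax_d(a)\,\mathbb P_h(s,a)V_{j,h+1}\quad(j\ne d).\tag{3}$$
Only $d$ affects the transition, so every player's Bellman optimality equations hold. The result is a Markov NE.

**Lemma 3.2.** *Let $\xi=(x,w)$ be an optimal vertex of $(\mathrm P_b)$, for any real $b$.*

1. *We have $\xi=Mb+m$, where $M$ and $m$ have short entries.*
2. *Let $\xi^1$ consist of the $w_j$ with an even walk from $d$ to $j$ and the $x_j$ with an odd walk from $d$ to $j$. Let $\xi^2$ consist of the remaining variables. The feasible set is a product $\Pi^1(b)\times\Pi^2$, where $\Pi^2$ does not depend on $b$, and $\xi^2$ is short.*
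3. *If $d$ has two actions, then $x_d$ is short.*

**Proof.** The constraint matrix does not involve $b$, so part 1 follows from Cramer's rule.

For part 2, a constraint can link $w_j$ to $x_i$ only when $i\sim j$. In that case there is an even walk from $d$ to $j$ if and only if there is an odd walk from $d$ to $i$. So no constraint links $\xi^1$ to $\xi^2$. The bonus occurs only in the constraints of $w_d$, which belongs to $\xi^1$. Hence $\xi^2$ is a vertex of the fixed polyhedron $\Pi^2$.

Part 3 is proved in Appendix A.1. ∎

**Theorem 3.3.** *An exact Markov NE of a finite-horizon non-multiplicative game can be computed in polynomial time, with the graphs given as part of the input. This remains true if states whose controller has two actions are not counted as odd.*

**Proof.** It suffices to bound the bit length of the values in backward induction. Let $Q$ be the product of the denominators of all transition probabilities and of all short numbers that Lemma 3.2 supplies for the $HS$ programs. Then $\log Q=\mathrm{poly}(L)$.

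We first show that $Q^{2H}x_{\mathrm{ctrl}(s)}$ is integral at every $(h,s)$. If $s$ is not odd, this follows from part 2 or 3 of the lemma.

Otherwise let $c$ be the controller of $s$. No state feeds $c$. So at every state controlled by another player $d$, both $x_d$ and $w_c$ are short. At a state controlled by $c$, her value $w_c$ is an entry of $Mb+m$, and $b$ involves only her own continuation values. In both cases, (3) expresses $V_{c,h}$ as an affine function of $V_{c,h+1}$ with coefficients in $Q^{-2}\mathbb Z$. Hence $Q^{2(H+1-h)}V_{c,h}$ is integral, and part 1 gives the claim for $x_c$.

Now treat the controllers' mixed actions as coefficients. Then (3) expresses all values at step $h$ as affine functions of the values at step $h+1$, with coefficients in $Q^{-(2H+2)}\mathbb Z$. All values therefore have the common denominator $Q^{H(2H+2)}$, and they lie in $[-H,H]$. Each program has polynomial size, so an optimal vertex can be found in polynomial time. ∎

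### 3.3 Multiplicative games and PosSLP

Let PAYOFF be the following problem: given a finite-horizon game, output a vector that is within $1/10$, in each coordinate, of the payoff vector of some NE.

**Theorem 3.4.** *Fix any multiplicative set $\mathcal T$ of types. Consider finite-horizon games with types in $\mathcal T$ and three actions per player.*

1. *There are such games, with $O(H)$ states and data of constant bit length, in which every NE uses a probability with $2^{\Omega(H)}$ bits.*
2. *It is PosSLP-hard to distinguish whether a given player earns more than $1/8$ in every NE or less than $-1/8$ in every NE. In particular, PAYOFF is PosSLP-hard.*

**Proof.** Choose an odd type $(G,c)\in\mathcal T$ and a type $(G',k)\in\mathcal T$ that feeds $c$.

*Registers.* A *register* for a number $z$ consists of four nodes with values $(\pm z,0)$ and $(0,\pm z)$. We can build registers for three kinds of numbers.

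- **Constants in $[-1,1]$.** Use constant nodes. In $G$, player $c$ and some player outside $\{c,k\}$ have incident edges, so the latter can pay the former. The same holds for $k$ in $G'$.
- **Combinations $\alpha z+\alpha'z'$ with $|\alpha|+|\alpha'|\le1/2$.** Use chance nodes.
- **Products $\eta zz'$, for a constant $\eta\in(0,1)$.** These are built as follows.

Closed gates (2) of type $(G,c)$ with $W=3\delta(z,0)$ and $U=\pm3\delta(0,z')$ have values $(0,\pm t)$, where $t=9\delta^2zz'$. If $(G',k)$ is odd, the symmetric gates give $(\pm t,0)$, and $\eta=9\delta^2$.

Otherwise the component of $k$ in $G'$ is bipartite and contains a path $k=p_0,\dots,p_{\ell+1}=c$ with $\ell$ odd. Build open gates on it with $U=\pm(0,2\delta t)$. Take $\bar E=\pm(0,\delta t)$ if $\ell=1$, and $\bar E=0$ otherwise. Their lotteries avoid the sink with probability at most $7\delta/3$, and by (1) their values are $(\pm\delta t,0)$. Chance nodes supply $(0,\pm\delta t)$, so $\eta=9\delta^3$.

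*Part 1.* Squaring $1$ repeatedly $q$ times gives a register for $z=\eta^{2^q-1}$ with $O(q)$ nodes. Start the game at a closed gate with $W=3\delta(z,0)$, and let $H$ be the number of states. By Lemma 3.1, $c$ opens with action $0$ with probability $\frac13+3\delta z$.

*Fractions.* Represent a real number as $N/D$, using two registers with $D>0$. Products and sums are represented by
$$\frac{\eta NN'}{\eta DD'}\qquad\text{and}\qquad\frac{\eta(ND'\pm N'D)/4}{\eta DD'/4}.$$
Each operation adds $O(1)$ nodes. Given a PosSLP instance with output $X$, we represent $2X-1$ in this way. This yields a register for a number $N$ with $0<|N|\le1$, where $N>0$ if and only if $X>0$.

*Part 2.* Add an initial state of type $(G,c)$, and again let $H$ be the number of states. Player $c$ chooses $+$ or $-$. Let $I$ be the indicator of $+$. A neighbor $u$ of $c$ chooses *pass*, *up* or *down*, and receives from $c$ the amount $0$, $I-\frac23$ or $\frac13-I$ respectively. After action $\pm$, play moves:

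- to the constant node $(0,\pm1)$ with probability $1/2$;
- to the node of value $(\pm N,0)$ with probability $\delta$;
- to the sink otherwise.

Fix an NE and let $x=\Pr[+]$. The constant nodes $(0,\pm1)$ pay $c$ nothing, and what they pay $u$ does not depend on her action. The rest of the continuation lies in $[-2\delta,2\delta]$. So every action played by $c$ or $u$ is within $4\delta$ of maximizing her immediate reward.

If $x=1$, then $u$ plays only *up*, and $c$ gains $1$ immediately by switching to $-$. The case $x=0$ is symmetric. Thus $c$ plays both actions. Her indifference and Lemma 3.1 give
$$\Pr[\textit{up}]-\Pr[\textit{down}]=2\delta N.$$

Suppose $N>0$. Then *up* is played, so $x\ge\frac23-4\delta$. Consequently *down* is not played, and $\Pr[\textit{up}]\le2\delta$. Player $k$ collects $x-\frac12$ after the first step. Her first-step reward has magnitude at most $2\delta$, even if $k=u$. Her payoff is therefore at least $\frac16-6\delta>\frac18$. Symmetrically, it is below $-\frac18$ when $N<0$. ∎

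The lower bound is matched by an upper bound, proved in Appendix A.2.

**Theorem 3.5.** *For every finite-horizon game satisfying Assumptions 1 and 2, arithmetic circuits for the probabilities and payoffs of an exact Markov NE can be computed in polynomial time with a PosSLP oracle.*

Binary search with the oracle turns these circuits into numerical estimates. Together, Theorems 3.3–3.5 answer $(\star)$.

**Corollary 3.6 (Dichotomy).** *Fix a finite set $\mathcal T$ of types, and consider finite-horizon games with types in $\mathcal T$. If $\mathcal T$ is not multiplicative, an exact Markov NE can be computed in polynomial time. If it is multiplicative, exact NE can require exponentially many bits, and PAYOFF is polynomial-time Turing equivalent to PosSLP.*

### 3.4 Odd cycles in infinite-horizon games

Now let rewards and transitions be independent of time, with a rational discount factor $\gamma<1$. A *stationary NE* is a profile of time-independent Markov policies that is an NE from every state. Equivalently, it is an NE from the uniform initial distribution. Both theorems below are proved in Appendix B.

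**Theorem 3.7.** *A discounted game with at most two controllers and no odd state has a rational stationary NE of polynomial bit length.*

**Theorem 3.8.** *Fix a graph and two controllers, each in a non-bipartite component. Computing a stationary NE of such games is FIXP-complete, already for $\gamma=1/2$ and three actions per player. Some of these games have only irrational stationary NE.*

For two controllers on a connected graph, the ordered field property therefore holds if and only if the graph is bipartite.

Theorem 3.7 does not extend to three controllers. A perfect-information game becomes a zero-sum polymatrix game on stars once a passive player balances the rewards, so the irrational examples of Hansen and Nie apply.

## 4 Conclusion and open problems

Equilibrium collapse holds on every network, but the complexity of exact equilibria depends on the network. Over a finite horizon, it jumps precisely when a controller on an odd closed walk is fed by another controller.

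**Open problems.**

- What is the corresponding classification for the additive transitions of Park et al.?
- Does PAYOFF become tractable on every graph after a small random perturbation of the rewards?
- How does the bit length of equilibria grow with the number of times that control changes hands?

## A Missing proofs for finite-horizon games

### A.1 Proof of Lemma 3.2, part 3

Adding a constant to $b$ only shifts $w_d$, so assume $b=(0,\beta)$. Put $\xi(t)=M(0,t)+m$, so that $\xi(\beta)$ is the given vertex. The slack of each constraint of $(\mathrm P_{(0,t)})$ at $\xi(t)$ is affine in $t$, with short coefficients. If some slack vanishes at $\beta$ but not identically, then $\beta$ is short, and so is $\xi(\beta)$.

Otherwise every constraint that is tight at $\beta$ is tight for all $t$. Then $x_j(t)$ sums to one and vanishes outside the support of $x_j(\beta)$, and the constraint of each action in that support holds with equality. Weight these equalities by $x_j(t)$ and sum over $j$. By multilinearity, the zero-sum identity also holds for signed vectors that sum to one. So
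$$\textstyle\sum_jw_j(t)=t\,q(t),$$
where $q(t)$ is the second coordinate of $x_d(t)$. The left side and $q$ are both affine, so $q$ is constant. Hence $q(\beta)=q(0)$ is short. ∎

### A.2 Proof of Theorem 3.5

Run backward induction, storing each number as a node of one circuit over $\{+,-,\times\}$ with rational constants. Sign tests on this circuit reduce to PosSLP by tracking numerators and denominators separately. Once an optimal basis of $(\mathrm P_b)$ is known, Lemma 3.2 and (3) add polynomially many gates. It remains to find such a basis when $b\in[-H,H]^{\mathcal A_d}$ is given by the circuit.

Write the program in inequality form. A basis is optimal when its primal and dual solutions are feasible. These are polynomially many conditions $f(b)\ge0$, each affine with short coefficients. Let $\mathcal F$ be the finite set of nonconstant functions $f$ that arise from all bases.

Put $b'=b+(\tau,\tau^2,\dots)$ for a sufficiently small $\tau>0$, which we never compute. For $f\in\mathcal F$, the sign of $f(b')$ is the sign of $f(b)$ if that is nonzero. Otherwise it is the sign of the first nonzero linear coefficient of $f$. So it is nonzero, and the oracle determines it.

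Let $K$ be the set of points of $[-H-1,H+1]^{\mathcal A_d}$ at which every $f\in\mathcal F$ is zero or has the same sign as at $b'$. This polytope contains a neighborhood of $b'$ and is defined by short inequalities. Its volume is therefore at least $2^{-\mathrm{poly}(L)}$.

Run the central-cut ellipsoid method (Grötschel et al., 1988) from a ball containing the box. At each rational center $\tilde b$, compute an optimal basis of $(\mathrm P_{\tilde b})$ in polynomial time.

- If all its conditions hold at $b'$, then they hold at $b$, and we stop.
- Otherwise some $f\in\mathcal F$ has $f(b')<0\le f(\tilde b)$. Then $K\subseteq\{f\le f(\tilde b)\}$, which is a valid cut.

Every ellipsoid contains $K$, so the method stops after polynomially many cuts. ∎

## B Proofs for infinite-horizon games

### B.1 Proof of Theorem 3.7

Every finite discounted game has a stationary NE (Fink, 1964). Fix one, and let $V_c,V_k$ be the value vectors of the two controllers.

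Consider a state $s$ with controller $d\in\{c,k\}$, and let $o$ be the other controller. The equilibrium gives an optimal solution $(\xi^1_s,\xi^2_s)$ of $(\mathrm P_b)$ for $b(a)=\gamma\mathbb P(s,a)V_d$. It satisfies $V_d(s)=w_d$ and $V_o(s)=\psi_s$, where
$$\psi_s=w_o+\gamma\sum_ax_d(a)\,\mathbb P(s,a)V_o .$$
Since $s$ is not odd, $x_d$ belongs to $\xi^2_s$. Therefore both $\psi_s$ and the objective are affine in $\xi_s^2$ for fixed $(\xi^1_s,V_c,V_k)$, and affine in $(\xi^1_s,V_c,V_k)$ for fixed $\xi^2_s$.

Holding $(\xi_s^1,V_c,V_k)$ fixed, the points of $\Pi^2$ with objective zero form a bounded face. Let $\xi_s^-$ and $\xi_s^+$ be vertices of this face that minimize and maximize $\psi_s$. They are short.

Now freeze these vertices, and regard $V_c$, $V_k$ and all $\xi^1_s$ as unknowns. Impose at every state:

- $\xi_s^1\in\Pi^1(b)$ and $V_d(s)=w_d$;
- the objective vanishes at $(\xi_s^1,\xi_s^-)$ and at $(\xi_s^1,\xi_s^+)$;
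- $\psi_s(\xi_s^-)\le V_o(s)\le\psi_s(\xi_s^+)$.

This is a feasible linear system with short coefficients, so it has a rational solution of polynomial length. For that solution, choose a rational $\xi_s^2$ on the segment $[\xi_s^-,\xi_s^+]$ with $\psi_s=V_o(s)$.

Each $(\xi_s^1,\xi_s^2)$ is then optimal for its program. The vectors $V_c,V_k$ satisfy the evaluation equations of the resulting policy, so they are its true values. Both controllers satisfy their Bellman optimality equations. The other players never affect transitions and maximize their immediate rewards. The policy is a stationary NE. ∎

### B.2 Proof of Theorem 3.8

Computing a stationary NE of a discounted stochastic game is in FIXP (Filos-Ratsikas et al., 2021, Theorem 4.4). For hardness, we reduce from finding a fixed point of a map $F:[0,1]^m\to[0,1]^m$ given by a circuit over $\{+,-,\times,\max\}$ with rational constants. This problem is FIXP-complete (Etessami and Yannakakis, 2010).

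*Gates under discounting.* Let $\gamma=1/2$, so that all values lie in $[-2,2]$. In chance nodes and gates we double every probability of moving to a non-sink node, and $E_a$ now denotes the discounted continuation. In a stationary NE, the proof of Lemma 3.1 gives (1) at every closed gate whose controller's entries of $E_a$ lie in $[-6\delta,6\delta]$. So registers and fractions work as in Theorem 3.4.

*Reading an arbitrary state.* Let a state have value $v=(v_c,v_k)$. We have no state of value $-v$, so we first build one. Take a closed gate controlled by $c$ with
$$U=3\delta v,\qquad W=(0,\tfrac13),\qquad E_\emptyset=-W/3 .$$
Its lotteries use only the given state, the constants $(0,\pm1)$ and the sink. The controller's entries of $E_a$ are $0$, $3\delta v_c$ and $0$, so (1) applies. The gate has value $\delta(v_c,\,v_k-v_c)$. The same gate controlled by $k$, with $W=(-\frac13,0)$, has value $\delta(v_c+v_k,\,v_k)$.

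Composing the two gives $\delta^2Tv$, where $T(v_c,v_k)=(v_k,\,v_k-v_c)$ and $T^3=-I$. So six gates produce $-v'$, where $v'=\delta^6v$, and a chance node produces $v'$. Now use closed gates of the form (2):

- Controlled by $c$, with $W=3\delta(1,0)$ and $U=\pm3\delta v'$, they give $(0,\pm9\delta^8v_k)$.
- Controlled by $k$, with $W=3\delta v'$ and $U=\pm3\delta(1,0)$, they give $(\pm9\delta^8v_k,0)$.

This is a register. With the constant denominator $9\delta^8/4$, it gives a fraction for $4v_k$.

*Variables.* Let $f_1,\dots,f_q$ be polynomials in $q$ variables, given by circuits. Create states $s_1,\dots,s_q$ with zero rewards, controlled by $c$. Read the numbers $t_i=4V_k(s_i)$ as above, and build fractions $N_i/D_i=f_i(t)$.

At $s_i$, action $0$ leads to the sink. Action $1$ leads with equal probabilities to the node of value $(N_i,0)$ and to the constant node $(0,1)$. Every cycle outside the sink passes through some $s_i$. So in any stationary NE the fractions are correct, by induction along the circuits.

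Let $x_i$ be the probability of action $1$ at $s_i$. Then $V(s_i)=x_i(N_i,1)/4$, so $t_i=x_i$. Optimality for $c$ gives
$$f_i(x)>0\ \Rightarrow\ x_i=1,\qquad f_i(x)<0\ \Rightarrow\ x_i=0.\tag{4}$$

*The reduction.* Replace each gate $\max(\alpha,\beta)$ of $F$ by $\alpha+x'(\beta-\alpha)$, where $x'$ is a new variable with polynomial $\beta-\alpha$. Give each original variable $x_i$ the polynomial $F_i-x_i$, computed by the modified circuit.

By (4), every maximum is computed correctly. Since $F$ maps into the cube, (4) also forces $F_i(x)=x_i$. So the fixed point can be read directly from the policy of $c$.

Finally, the single polynomial $f_1=\frac12-x_1^2$ forces $x_1=1/\sqrt2$ in every stationary NE. ∎
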